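\documentclass[12pt]{amsart}
\usepackage{amssymb,microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb N}
\newcommand\ZZ{\mathbb Z}
\newcommand\QQ{\mathbb Q}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cF{\mathcal F}
\newcommand\cM{\mathcal M}
\newcommand\cR{\mathcal R}
\newcommand\cU{\mathcal U}
\newcommand\one{\mathbf 1}
\newcommand\id{\mathrm{id}}
\newcommand{\fiber}[2]{\mathcal F_{#1,#2}}
\DeclareMathOperator{\Neg}{neg}

\begin{document}

\title{Slow mixing for every Markov basis on multiway tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05C81, Secondary: 62R01, 05B15}
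\keywords{Fiber graphs, Markov bases, spectral gap, contingency tables,
Latin squares}

\begin{abstract}
We bound what can be gained by adapting a Markov basis to a fiber.
Consider tables with $d$ factors of $n$ levels whose $t$-way margins are
given, where $d\ge4$ and $2\le t<d$ are fixed and $n$ is large. If a table
has comparable entries and sample size at least $n^{(t+1)^2}$, then the
simple walk on its fiber has spectral gap at most $\exp(-n^\alpha)$, whatever
moves are used. The exponent $\alpha$ is positive and can be taken to
approach $t-1$ as $d$ grows. For constant tables with sufficiently large
entries, we construct moves with spectral gap $\exp(-O(n^{t-1}\log n))$. For
three-way tables with equal line sums, and in particular for Latin squares,
the best spectral gap is eventually smaller than every power of $1/n$.
\end{abstract}
\maketitle

\section{Introduction}

Exact tests for log-linear models need samples from a \emph{fiber}
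$\fiber{A}{b}$, the set of non-negative integer solutions of $Ax=b$. The
method of Diaconis and Sturmfels~\cite{DS} draws a move from a finite set
$\cM\subset\ker_\ZZ(A)$ and applies it unless an entry would become negative.
Windisch~\cite{W} proved that this \emph{simple walk} does not mix rapidly on
growing fibers $\fiber{A}{ib}$, $i\in\NN$, if $\cM$ is fixed. He also showed
that moves adapted to the right-hand side turn these fibers into expanders;
see \cite[Corollary~4.3]{W} and \cite[Remark~3.9]{SW}, and see~\cite{E} for
Engstr\"om's construction with zig-zag products. In these results the matrix
is fixed, and the spectral gap is a constant that depends on it. For growing
matrices, \cite[Proposition~5.2]{W} gives a family of fibers on which one
particular Markov basis is slow. This leaves open how well the best
adaptation performs on ordinary contingency tables of growing format.

For a fiber $\cF$, let $\gamma(\cF)$ be the supremum, over all finite sets of
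moves, of the spectral gap of the simple walk on $\cF$. The moves may depend
on $\cF$, and there is no limit on their number, their size, or the cost of
finding them. Throughout, $A$ is the matrix that maps a table
$x\in\RR^{[n]^d}$ to all its $t$-way margins. The case $t=1$ is the
independence model, and $t=2$ is the model with all pairwise interactions.
Put
\[
\alpha(d,t):=\begin{cases}
(t-1)\bigl(1-\frac{2}{d-t}\bigr),&\text{if } d\ge t+3,\\[2pt]
(t-1)/2000,&\text{if } d\le t+2.
\end{cases}
\]
The main result applies to every table with comparable entries and a
polynomially large sample size.

\begin{thm}\label{t:Slow}
Fix $d\ge4$, $2\le t<d$, $K\ge1$, and $0<\alpha<\alpha(d,t)$, and let $n$ be
sufficiently large. Let $u\in\NN^{[n]^d}$ satisfy $\max u\le K\min u$ and
$\|u\|_1\ge n^{(t+1)^2}$. Then
\[
\gamma(\fiber{A}{Au})\le\exp(-n^\alpha).
\]
Moreover, every set of moves that connects $\fiber{A}{Au}$ contains a move
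with at least $n^\alpha$ non-zero entries.
\end{thm}

The hypotheses are preserved by dilation, so the theorem bounds the constant
of every expander made of fiber graphs along the ray through $Au$. It also
excludes rapid mixing as $n\to\infty$, unless the sample size is enormous
(Corollary~\ref{c:NotRapid}). Our second result is a construction. Here
$\one$ is the table with all entries equal to $1$.

\begin{thm}\label{t:Construction}
Fix $1\le t<d$. There is a constant $C$ such that for every $n\ge2$ and all
$i\in\NN$ that are sufficiently large in terms of $n$,
\[
\gamma(\fiber{A}{iA\one})\ge\exp(-Cn^{t-1}\log n).
\]
\end{thm}

On the same fibers, the adapted Markov bases of~\cite{W} have gap
$\exp(-\Omega(n^d))$ (Remark~\ref{r:Compare}). Since $\alpha(d,t)\to t-1$ as
$d\to\infty$, no exponent smaller than $t-1$ works in
Theorem~\ref{t:Construction} for all $d$. For example, for $t=2$, $d\ge5$, and
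large $i$,
\[
n^{1-\frac{2}{d-2}-o(1)}\le\log\frac1{\gamma(\fiber{A}{iA\one})}\le Cn\log n .
\]
For $t=1$ the gap in Theorem~\ref{t:Construction} is inverse polynomial. The
only pair with $t\ge2$ that Theorem~\ref{t:Slow} omits is $(d,t)=(3,2)$, for
which we prove a weaker bound.

\begin{thm}\label{t:Latin}
For $i\ge1$, let $\cF_{n,i}$ be the fiber of $n\times n\times n$ tables with
all line sums equal to $i$. For every $q\in\NN$ and all sufficiently large
$n$, we have $\gamma(\cF_{n,i})\le n^{-q}$ for all $i\ge1$. If $p$ is an odd
prime dividing $n$, then
$\gamma(\cF_{n,i})\le2(e/p)^{\frac23\log_3p}$ for all $i\ge 1$.
\end{thm}

The fiber $\cF_{n,1}$ consists of the Latin squares of order $n$, so no choice
of Markov bases makes the simple walk on Latin squares rapidly mixing.
Together, the three theorems show that an inverse polynomial gap can be
reached on large constant tables if and only if $t=1$.

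De Loera and Onn~\cite{DO} showed that complicated moves are needed on
specially constructed fibers of three-way tables. Whether simple moves
suffice when the margins are positive was studied in~\cite{CDY,KRS}. We know
of no earlier superpolynomial bound that holds for all Markov bases of the
fibers above. To prove Theorem~\ref{t:Slow}, we find a table in the fiber that
is supported on a sparse random set of cells and admits no small move. The
absence of small moves is modelled on the absence of small cores and cycles
in random complexes~\cite{ALLM,DGK}. The existence of the table is related to
the vanishing of their integer homology~\cite{HKP} and to the theory of
integral designs~\cite{GJ,KLP}. Bounding a spectral gap by an acceptance
probability is a standard device, see~\cite{BJ}. Theorem~\ref{t:Latin} uses
the Latin squares of high girth of Kwan, Sah, Sawhney, and
Simkin~\cite{KSSS}, and a version of the bound of Dr\'apal and Kepka~\cite{DK}
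on trades in group tables.

Two limitations should be kept in mind. For fixed $d$, the exponents in
Theorems~\ref{t:Slow} and~\ref{t:Construction} do not match. Also, the
spectral gap reflects the worst starting point, and we claim nothing about a
walk that starts at a typical table.

\subsection*{Conventions and Notation}
We write $\NN=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The elements of $[n]^d$
are \emph{cells}, and $e_c$ is the unit vector of the cell $c$. A \emph{move}
is an element $m\in\ker_\ZZ(A)$, and $\Neg(m)$ is the set of cells where it is
negative. We put $k:=d-t$. Implied constants depend only on $d$, $t$, $K$, and
$\alpha$. An event holds \emph{with high probability} if its probability
tends to $1$ as $n\to\infty$, uniformly in $u$.

\section{Fiber graphs of multiway tables}

Let $\cF$ be a fiber with at least two elements and $\cM$ a finite non-empty
set of moves. The simple walk at $x\in\cF$ draws $m\in\pm\cM$ uniformly. It
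goes to $x+m$ if this table is in $\cF$, and stays at $x$ otherwise. Its
transition matrix is symmetric. Its \emph{spectral gap} is $1-\lambda$, where
$\lambda$ is the second largest eigenvalue modulus. As in~\cite{W}, a sequence
of such walks is \emph{rapidly mixing} if $1/(1-\lambda)$ is bounded by a
polynomial in $\log|\cF|$.

For $f:\cF\to\RR$, let $\Sigma(f)$ be the sum of $(f(x)-f(y))^2$ over the edges
of the fiber graph, that is, over the pairs $\{x,y\}\subseteq\cF$ with
$x-y\in\pm\cM$. The second largest eigenvalue $\lambda_2\le\lambda$ satisfies
\begin{equation}\label{e:Variational}
1-\lambda_2=\min_{f\text{ non-constant}}\
\frac{\Sigma(f)}{|\pm\cM|\cdot\min_{a\in\RR}\sum_{x\in\cF}(f(x)-a)^2}.
\end{equation}

\begin{lemma}\label{l:Trap}
Let $\cU\subset\cF$ with $0<2|\cU|\le|\cF|$. If from every point of $\cU$ the
walk leaves $\cU$ in one step with probability at most $\eta$, then its
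spectral gap is at most $2\eta$.
\end{lemma}
\begin{proof}
Use the indicator function of $\cU$ in~\eqref{e:Variational}.
\end{proof}

\begin{defn}
A \emph{vertex} is a pair consisting of a coordinate in $[d]$ and a level in
$[n]$. Thus a cell has $d$ vertices. We write $V(T)$ for the set of all
vertices of a set $T$ of cells. A \emph{slice of order $j$} is the set of the
$n^{d-j}$ cells with prescribed levels in $j$ given coordinates. An array has
\emph{strength $j$} if all its $j$-way margins vanish.
\end{defn}

The entries of $Ax$ are the sums of $x$ over the slices of order $t$. The
restriction of a move to a slice of order $j\le t$ is a $(d-j)$-way array of
strength $t-j$. The next lemma is well known.

\begin{lemma}\label{l:Strength}
A non-zero array of strength $j$ has at least $2^j$ negative entries.
\end{lemma}
\begin{proof}
The entries sum to zero, which settles $j=0$. For $j\ge1$, two cells of the
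support differ in some coordinate. Fixing this coordinate at either level
gives two disjoint non-zero arrays of strength $j-1$.
\end{proof}

We use two projections along $\ker(A)$. Let $\pi\in\RR^n$ have sum $1$, and
define $E:\RR^n\to\RR^n$ by $Ex=(x_1+\dots+x_n)\pi$. On
$\RR^{[n]^d}=(\RR^n)^{\otimes d}$, put
\[
\Psi_\pi:=\sum_{I\subseteq[d],\,|I|\le t}\ \bigotimes_{l\in I}(\id-E)\otimes
\bigotimes_{l\notin I}E,\qquad
E_J:=\bigotimes_{l\in J}\id\otimes\bigotimes_{l\notin J}E .
\]

\begin{lemma}\label{l:Projection}
The map $\Psi_\pi$ is a sum of at most $3^d$ maps $\pm E_J$ with $|J|\le t$. It
satisfies $A\Psi_\pi=A$ and $\ker(\Psi_\pi)=\ker(A)$.
\end{lemma}
\begin{proof}
Expanding the products gives the first claim. Since $E_Jx$ depends only on
the $J$-margin of $x$, we get $\ker(A)\subseteq\ker(\Psi_\pi)$. The sum over all
$I\subseteq[d]$ is the identity. A term with $|I|>t$ is annihilated by $A$,
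because every $t$-way margin sums over some coordinate in $I$. Hence
$A\Psi_\pi=A$, which gives the other inclusion.
\end{proof}

For $\pi=(\frac1n,\dots,\frac1n)$ we write $\Pi:=\Psi_\pi$. This is an
orthogonal projection, and $E_J$ averages over the slices that fix $J$. For
$\pi=(1,0,\dots,0)$ we write $\Theta:=\Psi_\pi$. This is an integer matrix with
$\|\Theta x\|_1\le3^d\|x\|_1$. Finally, we need the matrix Chernoff bound,
which contains the scalar one.

\begin{prop}\label{p:Chernoff}
Let $X_1,\dots,X_s$ be independent positive semidefinite $N\times N$ matrices
of norm at most $R$, and let the expectation of $\sum X_j$ be the identity.
For $0<\delta\le1$, the probability that $\|\sum X_j-\id\|>\delta$ is at most
$2N\exp(-\delta^2/(3R))$.
\end{prop}
\begin{proof}
This follows from \cite[Theorem~1.1]{T}.
\end{proof}

\section{Supports without small moves}\label{s:Supports}

In this section and the next, $d,t,K,\alpha$ are as in Theorem~\ref{t:Slow}.
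We construct a random set of cells that contains the negative part of no
small move. We first show this inside slices on which moves have strength $2$
or $3$. Put
\[
(t_0,\kappa):=\begin{cases}
(2,\frac{k+2}2),&\text{if }k\ge3,\\[2pt]
(4-k,\,k-\frac1{425}),&\text{if }k\le2,
\end{cases}
\qquad d_0:=t_0+k .
\]
Then $t_0\le t$ and $\kappa<k$. The number
$\beta^*:=(k-\kappa)/(d_0-1-\kappa)$ equals $1-2/k$ for $k\ge3$, $1/426$ for
$k=2$, and $1/851$ for $k=1$. In all cases
$(t-t_0+1)\beta^*\ge\alpha(d,t)$. Fix $\beta<\beta^*$ with
$(t-t_0+1)\beta>\alpha$, and put
\begin{gather*}
\zeta:=k-\kappa-\beta(d_0-1-\kappa)>0,\qquad
\ell:=\max\{8,\lceil4d\kappa/\zeta\rceil\},\\
q:=\ell+d+1,\qquad \epsilon:=\min\{\zeta/4,\,1/(2q\ell)\}.
\end{gather*}

\begin{defn}
A \emph{block} is a slice of order $t-t_0$. It has $d_0$ free coordinates. For
a non-empty subset $T$ of a block, let $v(T):=|V(T)|-(t-t_0)$ be the number of
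its vertices in the free coordinates. We call $T$ \emph{dense} if
$v(T)\le\min\{\ell,k|T|\}$. A \emph{cluster} is an inclusion-minimal dense set.
\end{defn}

\begin{lemma}\label{l:FewVertices}
Let $m$ be a move that does not vanish on a block $Q$. If $T:=\Neg(m)\cap Q$
contains no cluster, then $v(T)\le\kappa|T|$.
\end{lemma}
\begin{proof}
We work inside $Q$ and disregard the fixed coordinates. The degree of a
vertex is the number of cells of $T$ that contain it. By
Lemma~\ref{l:Strength}, every vertex of $T$ has degree at least
$D:=2^{t_0-1}$. So $v(T)\le d_0|T|/D$, which settles $k\ge3$.

Let $k\le2$, so that $d_0=4$ and $D=4/k$. Call two vertices adjacent if they
lie in a common negative cell. As the two-way margins vanish, this is the
same as lying in a common positive cell. We claim that every vertex $x$ of $T$
is within distance $2$ of a vertex of degree greater than $D$. Suppose that it
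is not.

Let $k=1$. Fixing a vertex of degree $4$ leaves a three-way array with zero
line sums and four negative entries. Each coordinate takes at least two
levels on its support, and each such level occurs in at least two negative
cells. So the array lives on a $2\times2\times2$ box, on which its signs
alternate. Hence a vertex of degree $4$ has exactly two neighbours in each
other coordinate, and its neighbours in different coordinates are adjacent.
Let $Y,Z,W$ be the three pairs of neighbours of $x$. A vertex of $Y$ has a
second neighbour $x'$ in the coordinate of $x$, and $x'$ is adjacent to both
vertices of $Z$. Thus each vertex of $Z$ has the neighbourhood
$\{x,x'\}\cup Y\cup W$. The eight cells of $T$ through $Z$ have eight vertices.
They form a dense set, a contradiction.

Let $k=2$, and take a positive cell $(a,b,c,f)$ through $x$. Each of its
vertices lies in only two negative cells, and so shares one of them with two
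other vertices of $(a,b,c,f)$. Hence two different triples of $(a,b,c,f)$ lie
in negative cells. After permuting the coordinates, these are $(a,b,c,f')$ and
$(a,b,c',f)$ with $c'\ne c$ and $f'\ne f$. No other negative cell contains $a$
or $b$. So the negative cell through $c$ and $f$ is $(a',b',c,f)$ with
$a'\ne a$ and $b'\ne b$, and neither $a,b'$ nor $a',b$ are adjacent. A positive
cell through $c$ and $f'$ consists of $c$ and neighbours of $c$, so it must be
$(a',b',c,f')$. In the same way, $(a',b',c',f)$ is positive. Therefore the
second negative cell through $a'$ contains $c'$ and $f'$, and so does the
second one through $b'$. Since $c'$ has degree $2$, both are $(a',b',c',f')$.
We have found four cells of $T$ on eight vertices, again a dense set. This
proves the claim.

Let $\xi:=4|T|-Dv(T)$ be the total excess of the degrees over $D$. At most
$\xi$ vertices have degree greater than $D$. Their degrees sum to at most
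$5\xi$, so they have at most $15\xi$ neighbours. A vertex of degree $D$ has at
most six neighbours. The claim gives $v(T)\le(1+15+90)\xi$, and hence
\[
v(T)\le\frac{4|T|}{D+1/106}\le\Bigl(k-\frac1{425}\Bigr)|T|.\qedhere
\]
\end{proof}

We now define the random support. Let $S_0,\dots,S_t$ be independent sets,
each containing every cell independently with probability $n^{\epsilon-k}$.
Their union $S$ contains every cell independently with a probability $\rho$,
where $n^{\epsilon-k}\le\rho\le dn^{\epsilon-k}$. Let $S_j'$ consist of the
cells of $S_j$ that lie in no cluster contained in $S_0\cup\dots\cup S_j$, and
put
\[
S':=S_0'\cup\dots\cup S_t'.
\]
Note that $S_j'$ depends only on $S_0,\dots,S_j$. The set $S'$ contains no
cluster. Indeed, given a cluster in $S$, take a cell of it whose first
appearance in $S_0,\dots,S_t$ is latest. This cell is in no $S_j'$. Let $S^*$
be the union of all clusters in $S$. Then
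$S_j\setminus S^*\subseteq S_j'$ for all $j$.

\begin{lemma}\label{l:FewDeleted}
With high probability, every slice of order $j\le t$ contains $O(n^{t-j})$
cells of $S^*$.
\end{lemma}
\begin{proof}
It suffices to treat $j=t$. Any $\ell$ cells of a dense set form a dense set,
so a cluster has at most $\ell$ cells. It has at most $\ell+d$ vertices.
Suppose that a slice of order $t$ contains more than $C_0$ cells of $S^*$. Then
it meets more than $C_0/\ell$ clusters $T\subseteq S$. Apply the sunflower
lemma~\cite{ER} to the sets $T\cup V(T)$. If the constant $C_0$ is large enough,
it gives distinct clusters $T_1,\dots,T_q$ meeting the slice, and sets $T_0$
and $V_0$, with $T_a\cap T_b=T_0$ and $V(T_a)\cap V(T_b)=V_0$ for all $a\ne b$
in $[q]$. We claim that
\[
|V(T_a)\setminus V_0|<k|T_a\setminus T_0|\qquad\text{for all }a\in[q].
\]
If $T_0=\emptyset$, we use that $V_0$ contains the $t$ fixed vertices of the
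slice. The left side is then at most $v(T_a)-t_0<k|T_a|$. If
$T_0\ne\emptyset$, then $T_0$ is a proper subset of $T_a$, and so
$v(T_0)>k|T_0|$. The left side is at most $v(T_a)-v(T_0)$, and the claim
follows again.

Hence $U:=T_1\cup\dots\cup T_q$ has at most $q\ell$ cells and at most
$k|U|+|V_0|-q\le k|U|-1$ vertices. The expected number of such subsets of $S$
is $O(n^{-1+\epsilon q\ell})=o(1)$.
\end{proof}

\begin{prop}\label{p:NoSmallMoves}
With high probability, every non-zero move $m$ with $\Neg(m)\subseteq S'$
satisfies $|\Neg(m)|\ge n^\alpha$.
\end{prop}
\begin{proof}
Let $\ell<v\le n^\beta$ and $s:=\lceil v/\kappa\rceil$. The probability that
some $v$ vertices in the free coordinates of some block span $s$ cells of $S$
in that block is at most
\[
(2n)^d\binom{dn}{v}\binom{v^{d_0}}{s}\rho^s
\le(2n)^d\Bigl(O(1)\,n^{\kappa-k+\epsilon}v^{d_0-1-\kappa}\Bigr)^s
\le(2n)^dn^{-\zeta v/(2\kappa)}.
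\]
By the choice of $\ell$, the sum over $v$ is $o(1)$. Assume that none of these
events occurs.

Let $Q$ be a block on which $m$ does not vanish, and let $T=\Neg(m)\cap Q$. As
$S'$ contains no cluster, Lemma~\ref{l:FewVertices} gives $v(T)\le\kappa|T|$.
As $T$ is not dense, $v(T)>\ell$. Hence $v(T)>n^\beta$. So some free coordinate
of $Q$ takes at least $n^\beta/d$ levels on $T$.

We show by induction on $j\ge0$ that a slice of order $t-t_0-j$ on which $m$
does not vanish contains at least $(n^\beta/d)^{j+1}$ negative cells. The case
$j=0$ has just been proved. For $j\ge1$, the slice contains a block on which
$m$ does not vanish. Fixing the coordinate found above at each of its levels
gives at least $n^\beta/d$ disjoint slices to which the induction hypothesis
applies. For $j=t-t_0$ we obtain
$|\Neg(m)|\ge(n^\beta/d)^{t-t_0+1}\ge n^\alpha$.
\end{proof}

\section{Tables on random supports}

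Let $u$ be as in Theorem~\ref{t:Slow}, and put $u_*:=\min u$. We show that the
fiber of $u$ contains a table supported on $S'$. Local corrections within $S'$
are not available, by Proposition~\ref{p:NoSmallMoves}. We therefore solve the
equations globally, first over $\RR$ and then over $\ZZ$.

\begin{lemma}\label{l:Real}
With high probability, there is a real table $x$ supported on $S'$ with
$Ax=Au$ and $x_c\ge u_*/(2\rho)$ for all $c\in S'$.
\end{lemma}
\begin{proof}
For a set $T$ of cells, let $I_T$ be the diagonal matrix of its indicator
function. Put $B:=\Pi(\id-\rho^{-1}I_{S'})$ and $\delta:=n^{-\epsilon/3}$. We
claim that with high probability
\begin{equation}\label{e:Norms}
\|Bu\|_\infty=O(\delta u_*),\qquad
\|B\|_{\infty\to\infty}=O(1),\qquad
\|B\Pi\|_{2\to2}=O(\delta).
\end{equation}

A slice $Q$ of order $t$ has $\rho|Q|\ge n^\epsilon$. By the scalar Chernoff
bound and Lemma~\ref{l:FewDeleted}, with high probability all these slices
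satisfy
\[
|S'\cap Q|\le2\rho|Q|,\qquad
\sum_{c\in S'\cap Q}u_c=(1+O(\delta))\rho\sum_{c\in Q}u_c .
\]
The same follows for slices of smaller order. Now Lemma~\ref{l:Projection}
gives the first two bounds.

The matrix $\rho^{-1}\Pi I_S\Pi$ is a sum of independent positive semidefinite
matrices, one for each cell $c$, of norm at most
$\Pi_{cc}/\rho\le3^dn^{-\epsilon}$. Its expectation is $\Pi$. We apply
Proposition~\ref{p:Chernoff} on the image of $\Pi$ and find that it is within
$\delta$ of $\Pi$ with high probability. For $T:=S\setminus S'$ we have
$\|\Pi I_T\Pi\|=\|I_T\Pi I_T\|$. The latter is at most the largest absolute row
sum of $I_T\Pi I_T$, which is $O(n^{-k})=O(\rho n^{-\epsilon})$ by
Lemmas~\ref{l:Projection} and~\ref{l:FewDeleted}. This
proves~\eqref{e:Norms}.

Let $y:=\sum_{j\ge1}B^ju$. For the boundedly many $j\le3d/\epsilon$, the first
two bounds give $\|B^ju\|_\infty=O(\delta u_*)$. For the other $j$, we use
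$\|B^ju\|_\infty\le\|B^ju\|_2\le n^{d/2}O(\delta)^ju_*$. So the series converges
and $\|y\|_\infty=o(u_*)$. We have $\Pi y=y=B(u+y)$, which says that
$x:=\rho^{-1}I_{S'}(u+y)$ satisfies $\Pi x=\Pi u$. Hence $Ax=Au$.
\end{proof}

\begin{lemma}\label{l:Integer}
With high probability, for every cell $c$ there is an integer vector $z$
supported on $S'$ with $Az=Ae_c$ and $\|z\|_1\le n^{t^2}$.
\end{lemma}
\begin{proof}
Put $h_j:=n^{t-j+\epsilon/2}$ for $0\le j\le t$ and $h_j:=0$ for $t<j\le d$.
Let $L_{-1}:=1$ and $L_j:=2^d(h_j+1)L_{j-1}$. Since $t\ge2$ and
$\epsilon<1/d$, we have $L_d\le n^{t^2}$ for large $n$. Call a cell $c$
\emph{$j$-good} if $Ae_c=Az$ for an integer vector $z$ with $\|z\|_1\le L_j$
that is supported on $S'_0\cup\dots\cup S'_{\min\{j,t\}}$. Put
$\eta_j:=2^{(d+1)(j-d)-1}$. We prove by induction on $j=0,\dots,d$ that, with
high probability, in every slice of order $j$ at most a fraction $\eta_j$ of
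the cells is not $j$-good. The case $j=d$ is the lemma.

Let $Q$ be the slice that fixes the coordinates in $J$ at $a\in[n]^J$, where
$|J|=j$. Write its cells as $(a,y)$. For $a'\in[n]^J$, put
\[
\Delta_y:=A\Bigl(\bigotimes_{l\in J}(e_{a_l}-e_{a'_l})\otimes e_y\Bigr).
\]
This is $Ae_{(a,y)}$ plus a signed sum of $2^j-1$ further columns of $A$. If
$a'$ and $y$ are uniformly random, then the cell of each further column is
uniform in a slice of order less than $j$. Let $Y$ be the set of those $y$ for
which all these cells are $(j-1)$-good, and fix $a'$ so that $Y$ is largest. By
the induction hypothesis,
$|Y|\ge(1-2^d\eta_{j-1})|Q|=(1-\eta_j/2)|Q|$. For $j=0$ there are no further
columns and $|Y|=|Q|$. If $j>t$, then $\Delta_y=0$. So $(a,y)$ is $j$-good for
all $y\in Y$, and we are done.

Let $j\le t$. Then $a'$ and $Y$ depend only on $S_0,\dots,S_{j-1}$, and we
condition on these sets. For $H\subseteq Y$, let $\langle H\rangle$ be the set
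of $y\in Y$ for which $\Delta_y$ is a combination of $(\Delta_w)_{w\in H}$ with
coefficients in $\{0,\pm1\}$. There are $\exp(O(h_j\log n))$ sets $H$ with
$|H|\le h_j$. If $|Y\setminus\langle H\rangle|\ge\eta_j|Q|/2$, then the Chernoff
bound shows that $S_j$ contains $\Omega(n^{t-j+\epsilon})$ cells $(a,y)$ with
$y\in Y\setminus\langle H\rangle$, except with probability
$\exp(-\Omega(n^{t-j+\epsilon}))$. We take a union bound over $Q$ and $H$ and
use Lemma~\ref{l:FewDeleted}. With high probability, for every $Q$ and every
such $H$, one of these cells is in $S_j'$.

Now let $H$ be a maximal subset of $Y':=\{y\in Y:(a,y)\in S_j'\}$ such that the
vectors $(\Delta_w)_{w\in H}$ have distinct subset sums. A margin that sums over
a coordinate in $J$ vanishes in $\Delta_y$. So all $\Delta_y$ are supported on a
common set of at most $4^dn^{t-j}$ rows. Their entries are in $\{0,\pm1\}$, and
therefore
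\[
2^{|H|}\le(2n^d+1)^{4^dn^{t-j}}.
\]
This gives $|H|\le h_j$. By maximality, $Y'\subseteq\langle H\rangle$. The
previous paragraph then forces $|Y\setminus\langle H\rangle|<\eta_j|Q|/2$. For
$w\in H$, the vector $\Delta_w$ is an integer combination of the columns in
$S'_0\cup\dots\cup S'_j$ with coefficients of $1$-norm at most $2^dL_{j-1}$.
Hence $(a,y)$ is $j$-good for all $y\in\langle H\rangle$, which completes the
induction.
\end{proof}

\begin{prop}\label{p:Table}
With high probability, $\fiber{A}{Au}$ contains a table supported on $S'$.
\end{prop}
\begin{proof}
Take $x$ from Lemma~\ref{l:Real} and round its entries down. By
Lemma~\ref{l:Projection},
\[
w:=\Theta(u-\lfloor x\rfloor)=\Theta(x-\lfloor x\rfloor)
\]
is an integer vector with $Aw=Au-A\lfloor x\rfloor$ and $\|w\|_1\le3^d|S|$. With
high probability $|S|=O(n^{t+\epsilon})$. Lemma~\ref{l:Integer} gives an
integer vector $z$ supported on $S'$ with $Az=Aw$ and
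$\|z\|_1=O(n^{t^2+t+\epsilon})$. Since $u_*\ge n^{(t+1)^2-d}/K$, the entries of
$x$ on $S'$ are $\Omega(n^{t^2+t+1-\epsilon})$. So $\lfloor x\rfloor+z$ is
non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Slow}]
Fix a finite set $\cM$ of moves. Let $\eta$ be the fraction of $m\in\pm\cM$ that
satisfy $|\Neg(m)|\ge n^\alpha$ and $\Neg(m)\subseteq S$. Its expectation is at
most $\rho^{n^\alpha}$, so $\eta\le2\rho^{n^\alpha}$ with probability at least
$1/2$. For $n$ beyond a bound that does not depend on $\cM$ or $u$, there is
thus an outcome in which this inequality holds, $S\ne[n]^d$, and the
conclusions of Propositions~\ref{p:NoSmallMoves} and~\ref{p:Table} hold.

Let $x\in\fiber{A}{Au}$ be supported on $S'$. Then $x\ne u$. If $m\ne0$ is a
move with $x+m\ge0$, then $\Neg(m)\subseteq S'$, and hence
$|\Neg(m)|\ge n^\alpha$. This proves the second statement. It also shows that
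the walk leaves $x$ with probability at most $\eta$. By Lemma~\ref{l:Trap}, its
spectral gap is at most $4\rho^{n^\alpha}\le\exp(-n^\alpha)$.
\end{proof}

\begin{cor}\label{c:NotRapid}
Fix $d$, $t$, and $K$ as in Theorem~\ref{t:Slow}. For each $n$, let $u_n$ be a
table as in that theorem, and assume $\log\|u_n\|_1\le n^{O(1)}$. Then no choice
of moves makes the simple walks on the fibers of the tables $u_n$ rapidly
mixing.
\end{cor}
\begin{proof}
The logarithm of the size of the fiber is at most
$n^d\log(\|u_n\|_1+1)\le n^{O(1)}$.
\end{proof}

\begin{remark}
The proof uses only that the move is drawn independently of the current
table. Consider any chain that draws $m$ from a fixed distribution and then
goes from $x$ to a point of the fiber on the line $x+\ZZ m$. We may assume that
the distribution is symmetric. The same argument gives a table that the
chain leaves with probability at most $2\rho^{n^\alpha}$. So the bound of
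Theorem~\ref{t:Slow} holds for Metropolis--Hastings chains with such
proposals and for the heat-bath walks of~\cite{SW}, for every positive target
distribution with no atom larger than $1/2$. It does not cover chains that
choose among the applicable moves only.
\end{remark}

\section{Constructing faster Markov bases}

Let $1\le t<d$ and $n\ge2$, and let $\cR$ be the polytope of non-negative real
tables $x$ with $Ax=A\one$. To avoid the traps of the previous section, we
need a short list of directions that lead from any point of $\cR$ into its
interior. A \emph{circuit} is a primitive non-zero move with inclusion-minimal
support. Put
\[
s:=d2^{d+1}n^{t-1},\qquad M:=n^{4ds},
\]
and let $\cC$ be the set of circuits with at most $s$ non-zero entries. A
circuit is determined up to sign by its support, so $|\cC|\le M$. A column of
$A$ has at most $2^d$ ones. By Cramer's rule and Hadamard's inequality, the
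entries of the circuits in $\cC$ are at most $2^{ds}$ in absolute value.

\begin{lemma}\label{l:Escape}
Let $x\in\cR$ and let $c$ be a cell with $x_c\le1/M$. There is $g\in\cC$ with
$g_c\ge1$ and $x+g/M\ge0$.
\end{lemma}
\begin{proof}
The restrictions of $x$ to parallel slices of order $1$ have the same
$(t-1)$-way margins. So they lie in a common polytope, whose extreme points
have at most $2^{d-1}n^{t-1}$ non-zero entries. Let $c'$ and $c''$ be cells that
differ in exactly one coordinate, and let $y'$ and $y''$ be the restrictions of
$x$ to the two slices through them that fix this coordinate. By
Carath\'eodory's theorem, there are extreme points $w',w''$ and
$\theta\in[0,1]$ with
\[
y'\ge\theta w',\qquad\theta w'_{c'}\ge n^{-d}x_{c'},\qquad y''\ge n^{-d}w''.
\]
Subtract $\theta n^{-d}(w'-w'')$ from $y'$ and add it to $y''$. This preserves
the $(t-1)$-way margins of both slices as well as their sum, so the result is
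in $\cR$. At most $2^{d+1}n^{t-1}$ entries change, and the new entry at $c''$ is
at least $n^{-2d}x_{c'}$.

Some entry of $x$ is at least $1$. Going from its cell to $c$ one coordinate at
a time, we obtain $x'\in\cR$ with $x'_c\ge n^{-2d^2}$ that differs from $x$ in at
most $s$ cells. The vector $x'-x$ is a sum of at most $s$ positive multiples of
circuits that are sign-compatible with it, see \cite[Chapter~4]{St}. One
summand $\tau g$ has $\tau g_c\ge n^{-2d^2}/(2s)$. Then $g\in\cC$ and
$\tau\ge1/M$, and sign-compatibility gives $x+\tau g\ge0$.
\end{proof}

Call a cell \emph{inner} if more than $t$ of its coordinates differ from $1$.
The map $\Theta$ fixes $e_c$ if $c$ is not inner, and its image vanishes on the
inner cells. Every $m\in\ker(A)$ equals $m-\Theta m$. Hence the vectors
$e_c-\Theta e_c$ for the inner cells $c$ form a basis $\cB$ of $\ker_\ZZ(A)$,
with entries at most $4^d$ in absolute value. Let $r:=|\cB|$. We use the
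entries at the inner cells as coordinates, so that $\cF:=\fiber{A}{iA\one}$
becomes the set of lattice points of a polytope in $\RR^r$. Our moves are
\[
\cM:=\{ag: g\in\cC\cup\pm\cB,\ a\in[2in^d]\}.
\]
Call $x\in\cF$ \emph{deep} if all its entries are at least $i/M^4$. From now on,
$i$ is large in terms of $M$. As in~\cite{DKM}, we treat the deep tables by
passing to a convex body.

\begin{lemma}\label{l:Deep}
For every $f:\cF\to\RR$ there is $\bar f\in\RR$ with
$\sum_{x\text{ deep}}(f(x)-\bar f)^2\le M^{16}\Sigma(f)/i$.
\end{lemma}
\begin{proof}
Let $\Omega\subset\RR^r$ be the convex body of the tables in $i\cR$ whose
entries are all at least $i/(2M^4)$, and put $h:=\lfloor i/M^5\rfloor$. Then
$\Omega$ has diameter at most $2in^d$ and contains $x+[0,1]^r$ for every deep
$x$. All lattice points within $\ell_\infty$-distance $h+1$ of $\Omega$ belong to
$\cF$. For $z\in\Omega$, let $F(z)$ be the average of $f(\lfloor z+y\rfloor)$
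over $y\in[0,h]^r$.

Pass from $z$ to $z+y$ one coordinate at a time. Each step that changes the
rounded point follows an edge of the fiber graph, and each step length has
probability at most $1/h$. The Cauchy--Schwarz inequality gives
\[
\int_\Omega\bigl(F(z)-f(\lfloor z\rfloor)\bigr)^2\,dz\le r\Sigma(f)/h .
\]
The function $F$ is Lipschitz. Almost everywhere, $h\,\partial_jF(z)$ is the
average of $f(\lfloor z+y\rfloor+he_j)-f(\lfloor z+y\rfloor)$ over the face
$y_j=0$ of the cube. Moreover, $(f(x+he_j)-f(x))^2$ is at most
\[
\frac2h\sum_{a=1}^h
\Bigl((f(x+he_j)-f(x+ae_j))^2+(f(x+ae_j)-f(x))^2\Bigr).
\]
Hence $\int_\Omega|\nabla F|^2\le4\Sigma(f)/h^3$. Let $\bar f$ be the mean of $F$
on $\Omega$. The Poincar\'e inequality for convex domains~\cite{PW,Be} states
that
$\int_\Omega(F-\bar f)^2\le\pi^{-2}\operatorname{diam}(\Omega)^2
\int_\Omega|\nabla F|^2$. So the sum in the lemma is at most
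$(2r/h+32i^2n^{2d}/h^3)\Sigma(f)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Construction}]
Put $N:=|\cF|$ and $L:=\lfloor i/(4M)\rfloor$. Starting from a uniform
$X_0\in\cF$, we define $X_1,\dots,X_{n^d}$ by treating the cells in a fixed
order. Let $x$ be the current table and $c$ the current cell. If
$x_c\ge i/M^4$, we do nothing. Otherwise we take $g$ from Lemma~\ref{l:Escape},
applied to $x/i$, and go to $x+ag$ with $a$ uniform in $\{L+1,\dots,2L\}$. The
new entry at $c$ exceeds $L\ge i/M^4$. An entry that decreases was at least
$i/M$ and loses at most half its value. Hence $X_{n^d}$ is deep.

Fix $y\in\cF$. For each $g\in\cC$ with $g_c\ge1$, at most $i/M^4+1$ integers $a$
satisfy $0\le y_c-ag_c<i/M^4$. So the transition probabilities into $y$ in one
step sum to at most $1+M(i/M^4+1)/L\le1+n^{-d}$. It follows that every $X_j$
takes every value with probability at most $e/N$. In each step, an edge is
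therefore used with probability at most $e/(NL)$. For $f$ and $\bar f$ as in
Lemma~\ref{l:Deep}, we obtain
\begin{align*}
\sum_{x\in\cF}(f(x)-\bar f)^2
&\le2N\,\EE\bigl(f(X_0)-f(X_{n^d})\bigr)^2
+2N\,\EE\bigl(f(X_{n^d})-\bar f\bigr)^2\\
&\le\Bigl(\frac{2en^{2d}}{L}+\frac{2eM^{16}}{i}\Bigr)\Sigma(f)
\le\frac{M^{17}}{i}\Sigma(f).
\end{align*}
Since $|\pm\cM|\le iM^2$, formula~\eqref{e:Variational} gives
$1-\lambda_2\ge M^{-19}$. The moves $ag$ with $a>in^d$ are always rejected, and
they form half of $\pm\cM$. So all eigenvalues are non-negative and
$\lambda=\lambda_2$.
\end{proof}

\begin{remark}\label{r:Compare}
The adapted Markov basis $\cM^b$ of \cite[Section~4]{W} contains $\cF-\cF$ and
has spectral gap $|\cF|/|\cM^b|$. As $i\to\infty$, the ratio $|\cF|/|\cF-\cF|$
tends to $\operatorname{vol}(\cR)/\operatorname{vol}(\cR-\cR)$. By the
Brunn--Minkowski inequality this is at most $2^{-r}$, and $r=n^d-O(n^t)$.
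\end{remark}

\section{Three-way tables}

Let $d=3$ and $t=2$. A random support of the kind used in
Section~\ref{s:Supports} now admits too many small moves for them to be
deleted, and we use structured supports instead. A non-zero move is
\emph{connected} if any two cells of its support are joined by a chain in the
support in which consecutive cells share a line. Every move is a sum of
connected moves with disjoint supports. The next lemma carries the bound
of~\cite{DK} over to moves with arbitrary multiplicities.

\begin{lemma}\label{l:Rank}
Let $m$ be a connected move, $T:=\Neg(m)$, and $v:=|V(T)|$. Then $|T|\ge v-2$.
Let $p$ be a prime such that $c_1+c_2+c_3\equiv0\pmod p$ holds on $T$ but not on
the whole support of $m$. Then $v\ge2+2\log_3p$.
\end{lemma}
\begin{proof}
The positive cells have their vertices in $V(T)$ too. For
$\theta:V(T)\to\QQ$, let $\theta(c)$ be the sum of $\theta$ over the vertices of
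$c$. Suppose that $\theta(c)=0$ for all $c\in T$. Since $\theta(c)^2$ is a sum of
functions of two coordinates, $\sum_cm_c\theta(c)^2=0$. So $\theta(c)=0$ on the
whole support. Two cells of the support on a common line then carry the same
three values of $\theta$. By connectedness, $\theta$ is constant on the vertices
of each coordinate. Hence the incidence matrix of $T$ and $V(T)$ has rank
$v-2$, and $|T|\ge v-2$.

By Hadamard's inequality, this matrix has a non-zero minor of order $v-2$ and
absolute value at most $3^{(v-2)/2}$. If $3^{(v-2)/2}<p$, then the rank modulo
$p$ is also $v-2$, and every solution modulo $p$ is constant on the vertices of
each coordinate. The levels themselves form such a solution. So the
congruence would hold on the whole support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Latin}]
Call a move \emph{$q$-wide} if some coordinate takes at least $q$ levels on its
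negative cells. Suppose that $S\subset[n]^3$ has the following properties.
\begin{enumerate}
\item Every line contains exactly $n/p$ cells of $S$.
\item At least one table of $\cF_{n,i}$, and at most half of them, are
supported on $S$.
\item Every move $m$ with $\Neg(m)\subseteq S$ that is not supported on $S$ is
$q$-wide.
\end{enumerate}
We show that $\gamma(\cF_{n,i})\le2(e/p)^q$. Let $\sigma$ permute the levels of
the three coordinates independently and uniformly. For a $q$-wide move $m$,
choose $q$ negative cells with distinct levels in one coordinate, and
condition on the other two permutations. For $\Neg(m)\subseteq\sigma S$, each of
these $q$ levels must have its preimage in a prescribed set of size $n/p$. This
has probability at most
\[
\frac{(n/p)^q}{n(n-1)\cdots(n-q+1)}\le(e/p)^q .
\]
Given $\cM$, there is thus a $\sigma$ for which at most a fraction $(e/p)^q$ of
the moves $m\in\pm\cM$ are $q$-wide and satisfy $\Neg(m)\subseteq\sigma S$. By
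(3), only these moves lead out of the set of tables supported on $\sigma S$.
Lemma~\ref{l:Trap} gives the bound.

It is proved in~\cite{KSSS} that for every $\ell$ and all large $n$, there is a
Latin square $S\subset[n]^3$ in which no $v$ vertices with $4\le v\le\ell$ span
$v-2$ cells. Take $\ell=3q$. A connected move has at least six vertices, so the
first part of Lemma~\ref{l:Rank} gives (3). Property (1) holds with $p=n$, and
(2) holds because exactly one table is supported on $S$. Applying this with
$q+1$ in place of $q$ proves the first statement.

For an odd prime $p$ dividing $n$, take
$S=\{c:c_1+c_2+c_3\equiv0\pmod p\}$. It satisfies (1) and contains a cyclic
Latin square. A cyclic shift of one coordinate maps it to a disjoint set,
which gives (2). The second part of Lemma~\ref{l:Rank} gives (3) with
$q=\lceil\frac23\log_3p\rceil$.
\end{proof}

\begin{remark}
For prime $n$, Theorem~\ref{t:Latin} gives
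$\gamma(\cF_{n,i})\le n^{-\Omega(\log n)}$. The cyclic square admits moves with
$O(\log n)$ non-zero entries~\cite{Sz}, so a stronger bound needs a different
trap. For large $i$ divisible by $n$, Theorem~\ref{t:Construction} gives
$\gamma(\cF_{n,i})\ge n^{-O(n)}$. We do not know the true order.
\end{remark}

\end{document}
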